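# Entropic Optimal Transport with Collision Avoidance for Noisy Underactuated Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimum energy needed to transport many noisy underactuated agents without collisions. The $N$ agents are identical controllable linear systems, noise enters with the input, and the input does not act directly on the position in $\mathbb R^d$, $d\ge2$. A centralized controller must keep all agents at distance $r$ almost surely and reach a target distribution within a fixed tolerance. Separation is enforced after a fixed positive time, or from time zero if the relative degree is uniform and the free motion is initially well separated. We prove that if $Nr^{d-1}$ tends to any finite $\alpha$, then the optimal energy per agent converges to the value of an entropic transport problem with one explicit additional term, the Boltzmann collision rate of the flow. Collision avoidance is asymptotically free if and only if $\alpha=0$. Every optimal limiting plan is an entropic transport plan for a self-consistent cost, and an example shows that it can be forced to break the symmetry of the data.

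## I. Introduction

Steering a population of agents to a desired distribution is a basic task in the control of robot swarms and aerial traffic. When the control energy matters, the task becomes an optimal transport (OT) problem over a dynamical system. Entropy regularization makes this problem tractable through the Sinkhorn algorithm. Ito and Kashima combined that algorithm with model predictive control [2] and then extended the method to underactuated linear systems [1]. Their agents are noise-free, but the regularization also has a physical meaning: entropic OT is the exact steering problem for a population with noisy inputs [3].

These formulations are tractable because the agents may pass through each other. Real agents cannot. For noise-free agents moving from rest to rest, a suitable assignment prevents collisions [4], and very large deterministic instances can be planned numerically [5]. For noisy populations, the usual remedy is to postulate a congestion penalty [6] or a mean-field interaction [7], [8]. This leaves two questions. For which swarms does entropic OT give the true collision-free optimum? When it does not, what is the correct penalty?

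In this paper, we answer both questions for identical controllable linear agents whose position in $\mathbb R^d$, $d\ge 2$, is not directly actuated. We fix the noise level $\varepsilon$, the horizon, and a terminal tolerance, and we exclude imminent collisions at the initial time (Assumption 2). The relevant parameter is $\alpha=\lim Nr^{d-1}$, where $r$ is the safety distance. For double integrators with phase-space density $f_t(p,v)$, the exact penalty is
$$
\frac{\varepsilon\alpha\omega}{2}\int \|v-v'\|\,f_t(p,v)f_t(p,v')\,dv\,dv'\,dp\,dt ,
$$
where $\omega=2$ in the plane and $\omega=\pi$ in space. It has no tuning parameter, and it charges relative motion rather than density alone. The result holds for every finite $\alpha$, including values at which the limit problem has infinitely many minimizers.

The closest earlier results come from statistical physics. For fully actuated Brownian agents, the stationary problem is that of a hard-sphere Bose gas. In three dimensions its critical parameter is $Nr$, and its limit is the Gross–Pitaevskii functional [9], [10]. The penalty above is instead a space-time version of Onsager's functional for thin rods [11], which was extended heuristically to semiflexible polymers in [12]. Convergent expansions justify functionals of this type at low density [13]. Large deviations at the scaling $Nr^{d-1}\to\alpha$ are known for elastically colliding spheres over short times [14]. To our knowledge, no limit theorem was available for the control problem studied here.

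Our proof requires neither small $\alpha$ nor a short horizon. Its main step is a replacement lemma that combines Lindeberg's exchange argument, the cut norm [15], and the induction behind the Lovász local lemma [16].

*Organization:* Section II formulates the problem, and Section III states the results. Section IV derives the penalty from the hard constraint. Section V gives an example of symmetry breaking, and Section VI concludes. The remaining proofs are in the appendices.

*Notation:* We write $\langle g,Q\rangle=\int g\,dQ$, and $\mathrm{KL}$ denotes relative entropy. The volume of the unit ball in $\mathbb R^{d-1}$ is $\omega$. The path space $\Omega=C([0,T];\mathbb R^n)$ carries the norm $\|\cdot\|_\infty$, and $Q[t]$ is the time-$t$ marginal of a measure $Q$ on $\Omega$. Spaces of measures carry the weak topology. The Wasserstein distance for the metric $\min\{1,\|x-y\|\}$ is denoted by $\mathrm{dist}$. It is convex and metrizes weak convergence. Positive constants $C,c$ may change from line to line and never depend on $N$ or $r$.

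## II. Entropic Transport of Noisy Agents

Agent $i$ has state $x_i=[p_i;z_i]\in\mathbb R^n$ and position $p_i=\Pi x_i\in\mathbb R^d$, where $\Pi=[I_d\ \ 0]$. It obeys
$$
dx_i=(Ax_i+Bu_i)\,dt+\sqrt{\varepsilon/2}\,B\,dw_i,\qquad
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad B=\begin{bmatrix}0\\B_2\end{bmatrix}, \tag{1}
$$
where $\varepsilon>0$ and the $w_i$ are independent standard Brownian motions. The zero block in $B$ expresses underactuation.

**Problem 1.** Given initial states $\{x_i^0\}_{i=1}^N$, desired states $\{x_j^{\mathsf d}\}_{j=1}^N$, times $0\le t_*<T$, a distance $r>0$, and a tolerance $\eta>0$, minimize
$$
\frac1N\sum_{i=1}^N\mathbb E\int_0^T\|u_i(t)\|^2dt
$$
subject to (1), $x_i(0)=x_i^0$, and, almost surely,
$$
\|p_i(t)-p_j(t)\|\ge r\quad\text{for all } i\ne j,\ t\in[t_*,T], \tag{2}
$$
$$
\min_\sigma\frac1N\sum_{i=1}^N\min\{1,\|x_i(T)-x^{\mathsf d}_{\sigma(i)}\|\}\le\eta , \tag{3}
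$$
where $\sigma$ ranges over permutations. ◇

The inputs are progressively measurable and may use information about all agents. Weak solutions are allowed. Denote the optimal value by $J_N$. We let $N\to\infty$ with $r=r_N$, while $\varepsilon,\eta,t_*,T$ remain fixed.

**Assumption 1.** We have $d\ge2$, and $(A,B)$ is controllable. The initial states lie in a compact set $X$ independent of $N$. The empirical distributions of the initial and desired states converge to probability measures $\mu$ and $\nu$, respectively. ◇

Agents that start just before a collision cannot swerve cheaply. Either of the following conditions removes this effect.

**Assumption 2.** One of the following holds.

(a) $t_*>0$.

(b) $t_*=0$. For some $k\ge2$, $\Pi A^jB=0$ for $0\le j<k-1$ and $\Pi A^{k-1}B$ has rank $d$. Moreover, there are $c_1,t_1>0$ such that
$$
\|\Pi e^{At}(x_i^0-x_j^0)\|\ge c_1N^{-1/d}\qquad (i\neq j,\ 0\le t\le t_1).\qquad ◇
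$$

The last inequality holds, for example, if the initial positions are separated by a multiple of $N^{-1/d}$ and $z_i^0$ is a fixed Lipschitz function of $p_i^0$.

We recall two known facts. Let $R_x$ be the path law of (1) with zero input and initial state $x$, and put $R=\int R_x\,\mu(dx)$. Under $\mathbb P$, let the paths $\gamma_i\sim R_{x_i^0}$ be independent. Put $L_N=\frac1N\sum_i\delta_{\gamma_i}$, and let $\mathcal S_N$ and $\mathcal T_N$ be the events (2) and (3).

First, adding an adapted drift to Brownian motion produces a relative entropy of at most half the expected energy of the drift. By Föllmer's theorem, every law of finite entropy is realized with equality [17]. Among laws concentrated on an event, the conditional law is the unique entropy minimizer. Hence
$$
J_N=-\frac\varepsilon N\log\mathbb P(\mathcal S_N\cap\mathcal T_N), \tag{4}
$$
and the optimally controlled paths have law $\mathbb P(\cdot\mid\mathcal S_N\cap\mathcal T_N)$.

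Second, under $\mathbb P$, the measure $L_N$ satisfies a large deviation principle with speed $N$ and rate function
$$
I_0(Q)=\begin{cases}\mathrm{KL}(Q\|R),&Q[0]=\mu,\\ \infty,&\text{otherwise,}\end{cases} \tag{5}
$$
whose sublevel sets are compact. This holds for any weakly continuous family $\{R_x\}$ of laws of paths starting at $x$ [18, Theorem 3.5].

These facts explain the link with entropic OT. Let $G_t=\int_0^te^{As}BB^\top e^{A^\top s}ds$. The transition density of the uncontrolled system is proportional to $\exp(-c_t(x,y)/\varepsilon)$, where
$$
c_t(x,y)=(y-e^{At}x)^\top G_t^{-1}(y-e^{At}x)
$$
is the minimum energy for steering a noise-free agent from $x$ to $y$. When $Ay=0$, this is the Gibbs kernel of [1]. If $\nu$ has a bounded, compactly supported density, then the minimum of $\varepsilon I_0(Q)$ subject to $Q[T]=\nu$ equals, up to an explicit constant,
$$
\min_\pi\ \langle c_T,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu),
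$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

## III. Limit of the Optimal Cost

Let $Q,Q'$ be finite measures on $\Omega$ whose marginals have densities $f_t,f'_t$ for $t>0$. By controllability, this includes all $Q\ll R$. Define
$$
\mathcal B_\delta(Q,Q')=\omega\int_\delta^T\!\!\int\|A_{12}(z-z')\|\,f_t(p,z)f'_t(p,z')\,dz\,dz'\,dp\,dt . \tag{6}
$$
Here $A_{12}(z-z')$ is the relative velocity of two agents at the same position. We abbreviate $\mathcal B_\delta(Q)=\mathcal B_\delta(Q,Q)$ and $\mathcal B=\mathcal B_{t_*}$. For $\alpha>0$, let
$$
I_\alpha(Q)=I_0(Q)+\frac\alpha2\mathcal B(Q),
$$
with value $\infty$ when $I_0(Q)=\infty$. For $\alpha\ge0$, the limit problem is
$$
V(\alpha)=\min\{\varepsilon I_\alpha(Q):\ \mathrm{dist}(Q[T],\nu)\le\eta\}. \tag{7}
$$
The following theorem and its two corollaries are proved in Appendix III.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that $Nr_N^{d-1}\to\alpha\in[0,\infty)$. Then the minimum in (7) is finite and attained, and
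$$
\lim_{N\to\infty}J_N=V(\alpha).
$$
Under optimal inputs, the empirical path measure lies in any given neighborhood of the set of minimizers of (7), except with probability exponentially small in $N$. ◇

The quantity $N\alpha\mathcal B(Q)/2$ is Boltzmann's count of the collisions among $N$ independent agents with law $Q$. Thus each collision that has to be prevented costs exactly $\varepsilon$ units of energy, whatever the order of the dynamics.

Without (2), the limit of the optimal cost is $V(0)$. The first corollary determines when this value remains correct.

**Corollary 1.** Under Assumptions 1 and 2, the following hold.

(i) $J_N\to V(0)$ if and only if $Nr_N^{d-1}\to0$.

(ii) $J_N\to\infty$ if and only if $Nr_N^{d-1}\to\infty$.

(iii) If the unique minimizer $Q^\circ$ for $\alpha=0$ has $\mathcal B(Q^\circ)<\infty$, then $V(\alpha)=V(0)+\frac{\varepsilon\alpha}{2}\mathcal B(Q^\circ)+o(\alpha)$ as $\alpha\searrow0$. ◇

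The second corollary shows that the optimal plan remains an entropic OT plan. Only the Gibbs kernel changes.

**Corollary 2.** Suppose that Assumptions 1 and 2 hold. Let $Q^*$ minimize (7) for some $\alpha>0$, and let $f^*_t$ be its marginal densities. Define
$$
\lambda_t(p,z)=\alpha\omega\int\|A_{12}(z-z')\|f_t^*(p,z')\,dz',
$$
$$
\kappa^*(x,y)=\mathbb E_{R_x}\Big[e^{-\int_{t_*}^T\lambda_t(\gamma(t))\,dt}\ \Big|\ \gamma(T)=y\Big].
$$
Let $\pi_R$ be the law of $(\gamma(0),\gamma(T))$ under $R$. Then the endpoint law of $Q^*$ minimizes $\mathrm{KL}(\pi\|\pi_R)-\langle\log\kappa^*,\pi\rangle$ over the couplings of $\mu$ and $Q^*[T]$. That is, it is the entropic OT plan for the cost $c_T-\varepsilon\log\kappa^*$. ◇

In view of (4), these results rest on the following large deviation principle.

**Theorem 2.** Under the hypotheses of Theorem 1, $I_\alpha$ has compact sublevel sets. For every open set $\mathcal O$ and every closed set $\mathcal A$ of probability measures on $\Omega$,
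$$
\liminf_{N\to\infty}\tfrac1N\log\mathbb P(\mathcal S_N,\,L_N\in\mathcal O)\ge-\inf_{\mathcal O}I_\alpha,
$$
$$
\limsup_{N\to\infty}\tfrac1N\log\mathbb P(\mathcal S_N,\,L_N\in\mathcal A)\le-\inf_{\mathcal A}I_\alpha.\qquad ◇
$$

## IV. From the Hard Constraint to the Penalty

We prove Theorem 2 by replacing the hard constraints, one pair at a time, with continuous weights.

### A. A replacement lemma

For a function $g$ of two independent variables $\gamma_i,\gamma_j$, the cut norm is
$$
\|g\|_\square=\sup_{0\le F,G\le1}\big|\mathbb E[F(\gamma_i)\,g(\gamma_i,\gamma_j)\,G(\gamma_j)]\big| .
$$
We write $\mathbb E_i$ for integration over $\gamma_i$ alone.

**Lemma 1.** Let $\gamma_1,\dots,\gamma_N$ be independent. For each unordered pair, let $a_{ij},a'_{ij}$ be $[0,1]$-valued functions of $(\gamma_i,\gamma_j)$. Suppose that, for every $i$ and all values of the other variables,
$$
\mathbb E_i\prod_{j\ne i}a'_{ij}\ge\beta>0,\qquad \sum_{j\ne i}\|a_{ij}-a'_{ij}\|_\square\le\zeta\le\frac{\beta^2}{4}.
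$$
Then
$$
\Big|\log\mathbb E\prod_{i<j}a_{ij}-\log\mathbb E\prod_{i<j}a'_{ij}\Big|\le\frac{2N\zeta}{\beta^2}.\qquad ◇
$$

*Proof.* Call $h$ a hybrid if $h_{ij}\in\{a_{ij},a'_{ij}\}$ for each pair. For a set $S$ of indices, let $Z_h(S)$ be the expectation of the product of the $h_{ij}$ over pairs in $S$. Put $\zeta_{ij}=\|a_{ij}-a'_{ij}\|_\square$.

Fix all variables except $\gamma_i,\gamma_j$. The factors that contain exactly one of these two variables multiply to $F(\gamma_i)G(\gamma_j)$ with $0\le F,G\le1$. Therefore switching $h_{ij}$ changes $Z_h(S)$ by at most
$$
\zeta_{ij}\,Z_h(S\setminus\{i,j\}). \tag{8}
$$

We claim that $Z_h(S)\ge\frac\beta2Z_h(S\setminus\{i\})$ for every hybrid and every $i\in S$. This is clear if $|S|=1$. In general, switch all pairs containing $i$ to $a'$. By (8) and induction on $|S|$,
$$
Z_h(S)\ge\beta Z_h(S\setminus\{i\})-\sum_{j\in S\setminus\{i\}}\zeta_{ij}Z_h(S\setminus\{i,j\})\ge\Big(\beta-\frac{2\zeta}\beta\Big)Z_h(S\setminus\{i\}),
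$$
which proves the claim.

Applying the claim twice bounds (8) by $4\beta^{-2}\zeta_{ij}Z_h(S)$, for the hybrids both before and after the switch. Hence one switch changes $\log Z_h(S)$ by at most $4\beta^{-2}\zeta_{ij}$. Summing over all pairs proves the lemma. ∎

### B. The collision functional

For paths $\gamma=[p;z]$ and $\gamma'=[p';z']$, let $W_{\delta,r}(\gamma,\gamma')$ be the indicator that $\|p(t)-p'(t)\|<r$ for some $t\in[\delta,T]$. Fix an even continuous probability density $\varphi$ supported in the unit ball of $\mathbb R^d$, and set
$$
K_{\delta,\rho}(\gamma,\gamma')=\omega\int_\delta^T\|A_{12}(z(t)-z'(t))\|\,\rho^{-d}\varphi\Big(\frac{p(t)-p'(t)}{\rho}\Big)dt .
$$
For a probability measure $m$ on $X$, let $R^m=\int R_x\,m(dx)$. Let $\mathcal F_M$ be the class of all measures $FR^m$ with $0\le F\le M\,\mathbf 1\{\|\gamma\|_\infty\le M\}$.

Assumptions 1 and 2 are in force below. Lemma 2 is proved in Appendix I, and Lemmas 3 and 4 in Appendix II.

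**Lemma 2.** Fix $\delta\in(0,T)$ and $M\geq 1$. Uniformly over $Q,Q'\in\mathcal F_M$, the quantity $\mathcal B_\delta(Q,Q')$ is bounded, and
$$
\lim_{r\to0}r^{1-d}\langle W_{\delta,r},Q\otimes Q'\rangle=\mathcal B_\delta(Q,Q')=\lim_{\rho\to0}\langle K_{\delta,\rho},Q\otimes Q'\rangle.\qquad ◇
$$

Since $F$ is an arbitrary bounded measurable function, this is convergence in the cut norm.

**Lemma 3.** If finite measures $Q_l$ converge weakly to $Q$ and have uniformly integrable densities with respect to $R$, then $\liminf_l\mathcal B_\delta(Q_l)\ge\mathcal B_\delta(Q)$ for every $\delta\in[0,T)$. ◇

Densities in a sublevel set of $I_0$ are uniformly integrable. Thus Lemma 3 shows that $I_\alpha$ has compact sublevel sets.

Write $\xi(t)=\gamma(t)-e^{At}\gamma(0)$ for the noise part of a path. Its law under $R_x$ does not depend on $x$. Let $\mathcal N_M$ be the set of paths with $\|\xi\|_\infty\le M$. In case (b), we additionally require
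$$
\|\Pi\xi(t)\|\le Mt^b\quad(0\le t\le T),\qquad b=k-\tfrac12-\tfrac1{2d}.
$$

**Lemma 4.** Let $I_0(Q)<\infty$. Then $\mathcal B(Q,R)<\infty$. Moreover, for large $M$ there are probability measures $Q_M$, concentrated on $\mathcal N_M$ and with bounded densities with respect to $R$, such that

- $Q_M\to Q$ in total variation and $I_0(Q_M)\to I_0(Q)$;
- $\limsup_M\mathcal B(Q_M)\le\mathcal B(Q)$;
- $\limsup_M\mathcal B(Q_M,Q')\le\mathcal B(Q,Q')$ whenever $I_0(Q')<\infty$. ◇

### C. Proof of Theorem 2

For a bounded continuous symmetric function $\Psi$ on $\Omega^2$, put
$$
Z_N(\Psi)=\mathbb E\big[\mathbf 1_{\mathcal S_N}e^{-N\langle\Psi,L_N\otimes L_N\rangle}\big].
$$
We first prove that
$$
\lim_{N\to\infty}-\tfrac1N\log Z_N(\Psi)=\inf_Q\{I_\alpha(Q)+\langle\Psi,Q\otimes Q\rangle\}. \tag{9}
$$
After adding a constant, we may assume $\Psi\ge0$. A subscript $ij$ denotes evaluation at $(\gamma_i,\gamma_j)$. The diagonal terms in $L_N\otimes L_N$ change $\log Z_N$ by $O(1)$ and will be ignored.

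*Step 1: Comparison.* Let $U$ be a symmetric $[0,1]$-valued kernel, which may depend on $N$. Let $K\ge0$ be a fixed bounded continuous symmetric kernel. Suppose that, for large $N$, all $i$, and all possible values of the other paths,
$$
\frac1N\sum_{j\ne i}\mathbb E_iK_{ij}\le D,\qquad\sum_{j\ne i}\|U_{ij}-K_{ij}/N\|_\square\le\zeta . \tag{10}
$$
Take $a_{ij}=(1-U_{ij})e^{-2\Psi_{ij}/N}$ and $a'_{ij}=e^{-(K_{ij}+2\Psi_{ij})/N}$. Jensen's inequality gives the first hypothesis of Lemma 1 with $\beta=e^{-D-2\|\Psi\|_\infty}$. Also,
$$
a_{ij}-a'_{ij}=K_{ij}/N-U_{ij}+O(U_{ij}/N+N^{-2}),\qquad \sum_{j\neq i}\mathbb EU_{ij}\le D+\zeta .
$$
Thus $\sum_{j\ne i}\|a_{ij}-a'_{ij}\|_\square\le2\zeta$ for large $N$.

If $0<\zeta\le\beta^2/8$, then Lemma 1, together with (5) and Varadhan's lemma [19] applied to $a'$, yields
$$
\limsup_{N\to\infty}\Big|\frac1N\log\mathbb E\prod_{i<j}a_{ij}+\inf_Q\big\{I_0(Q)+\langle K/2+\Psi,Q\otimes Q\rangle\big\}\Big|\le\frac{4\zeta}{\beta^2}. \tag{11}
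$$
It is essential that $\beta$ depends on $D$ and not on $\|K\|_\infty$.

*Step 2: Lower bound in (9).* For a large integer $M$, put $\delta=t_*+1/M$. Choose a continuous $\chi_M$ with
$$
\mathbf 1\{\|\gamma\|_\infty\le M-1\}\le\chi_M\le\mathbf 1\{\|\gamma\|_\infty\le M\},
$$
and take
$$
U=(\chi_M\otimes\chi_M)W_{\delta,r},\qquad K=K^M=\alpha(\chi_M\otimes\chi_M)K_{\delta,\rho}.
$$
Then $\mathbf 1_{\mathcal S_N}\le\prod_{i<j}(1-U_{ij})$.

The density of $p_i(t)$ is uniformly bounded for $t\ge\delta$, so $D$ can be chosen independently of $\rho$. By Lemma 2, $\zeta$ is arbitrarily small for small $\rho$. Choose $\rho$ so that both the right side of (11) and the error in the second limit of Lemma 2 are at most $1/M$. We obtain measures $Q^M$ with
$$
\liminf_N-\tfrac1N\log Z_N(\Psi)\ge I_0(Q^M)+\langle K^M/2+\Psi,Q^M\otimes Q^M\rangle-\frac2M .
$$
We may assume that the left side is finite. Then $I_0(Q^M)$ is bounded, and $Q^M$ converges to some $Q$ along a subsequence.

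Let $\widetilde Q^M=\chi_M\min\{dQ^M/dR,M\}\,R\in\mathcal F_M$. By uniform integrability, $\widetilde Q^M\to Q$ as well. Furthermore,
$$
\langle K^M,Q^M\otimes Q^M\rangle\ge\alpha\big(\mathcal B_{t_*+1/M}(\widetilde Q^M)-1/M\big).
$$
Apply Lemma 3 with a fixed $\delta'>t_*$, and then let $\delta'\searrow t_*$. This bounds the lower limit from below by $I_\alpha(Q)+\langle\Psi,Q\otimes Q\rangle$.

*Step 3: Upper bound in (9).* By Lemma 4, it suffices to bound the upper limit by $I_\alpha(Q)+\langle\Psi,Q\otimes Q\rangle$ when $Q[0]=\mu$, $Q$ has a bounded density, and $Q(\mathcal N_M)=1$.

Condition every path to lie in $\mathcal N_M$. This event has probability $R(\mathcal N_M)^N$. The conditioned laws are translates of a single law, so (5) and Step 1 apply to them. Their rate at $Q$ is $I_0(Q)+\log R(\mathcal N_M)$, and the last term cancels the cost of conditioning.

Take $U=W_{t_*,r}$ and $K=\alpha K_{\delta,\rho}$. The latter is bounded on the conditioned paths. These laws and $Q$ belong to a fixed class $\mathcal F_{M'}$. By Lemma 2,
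$$
\lim_{\rho\to0}\langle K,Q\otimes Q\rangle=\alpha\mathcal B_\delta(Q)\le\alpha\mathcal B(Q)\qquad(\delta\ge t_*,\ \delta>0).
$$
In view of (11), it remains to verify (10) with a fixed $D$ and arbitrarily small $\zeta$. In case (a), take $\delta=t_*$ and argue as in Step 2.

In case (b), let $q_i(t)=\Pi e^{At}x_i^0$ and
$$
\mathcal J_i(t)=\{j\ne i:\|q_i(t)-q_j(t)\|\le4Mt^b\}.
$$
A packing argument gives $|\mathcal J_i(t)|\le CNt^{bd}$ for $t\le t_1$, and the same bound is trivial for $t>t_1$. The rank condition gives $\Pi G_t\Pi^\top\succeq ct^{2k-1}I$. Hence the density of $p_i(t)$ is at most $Ct^{-bd-1/2}$, and
$$
|\mathcal J_i(t)|\cdot\sup\big(\text{density of }p_i(t)\big)\le CNt^{-1/2}. \tag{12}
$$
For $j\notin\mathcal J_i(t)\cup\{i\}$, the definition of $\mathcal N_M$ gives
$$
\|p_i(t)-p_j(t)\|\ge\tfrac12\|q_i(t)-q_j(t)\|\ge2Mt^b . \tag{13}
$$
If $\rho\le\delta^b$, then only $j\in\mathcal J_i(t)$ contribute to $K_{ij}$ at time $t$. Integrating (12) shows that $D$ can be chosen independently of $\delta$ and $\rho$.

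Now let $\delta<\min\{t_1,T\}$. The conditioned speeds are bounded, so a collision during $[0,\delta]$ forces $\|p_i(lr)-p_j(lr)\|\le Cr$ for some integer $1\le l\le\delta/r+1$. Since $r=o(N^{-1/d})$, Assumption 2 and (13) imply $j\in\mathcal J_i(lr)$ for large $N$. By (12),
$$
\sum_{j\ne i}\mathbb E\,(W_{0,r}-W_{\delta,r})_{ij}\le CNr^d\sum_l(lr)^{-1/2}\le CNr^{d-1}\sqrt{\delta+r}.
$$
The cut norm is at most the $L^1$ norm. By this estimate and Lemma 2, choosing first $\delta$ and then $\rho$ small makes $\zeta$ arbitrarily small. This proves (9).

*Step 4: Localization.* Choose continuous functions $g_l:\Omega\to[-1,1]$ that determine weak convergence. Fix $Q^*$, and put
$$
\Phi(Q)=\sum_{l\ge1}2^{-l}\langle g_l,Q-Q^*\rangle^2 .
$$
Then $\Phi(Q)=\langle\Psi,Q\otimes Q\rangle$ for a bounded continuous symmetric $\Psi$, and the sets $\{\Phi<a\}$, $a>0$, form a neighborhood base at $Q^*$. For $s>0$,
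$$
Z_N(s\Psi)-e^{-Nsa}\le\mathbb P(\mathcal S_N,\ \Phi(L_N)<a)\le e^{Nsa}Z_N(s\Psi).
$$
If $I_\alpha(Q^*)<\infty$, take $sa>I_\alpha(Q^*)$. The left inequality and (9) give the lower bound for open sets.

By lower semicontinuity, $\inf(I_\alpha+s\Phi)$ increases to $I_\alpha(Q^*)$ as $s\to\infty$. Take $s$ large and then $a$ small. The right inequality and a finite covering give the upper bound for compact sets. Finally, (5) implies that $L_N$ is exponentially tight [19], which extends the upper bound to closed sets. ∎

## V. Example

For $\alpha=0$, the minimizer of (7) is unique and therefore inherits every symmetry of the data. We show that collision avoidance can destroy this property.

Consider planar double integrators, so that $z=\dot p$, with $T=5$ and $t_*=0$. Under $\mu$, half of the mass is uniform on $1\le\|p\|\le2$ with velocity $z=p$. The other half is uniform on $4\le\|p\|\le5$ and at rest. Grid discretizations of $\mu$ satisfy Assumption 2(b). Let $\nu$ be the image of $\mu$ under $e^{AT}$. In free motion, the inner ring passes through the outer ring.

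**Proposition 1.** Fix $\eta>0$ and let $\alpha=1/\varepsilon$. For all sufficiently small $\varepsilon$, no minimizer of (7) in this example is rotation invariant. In particular, there are infinitely many minimizers. ◇

*Proof.* The objective is $\varepsilon I_0+\mathcal B/2$. We first make it small by forming lanes.

Divide the circle of angles into $m$ equal arcs. During $[0,1]$, smoothly contract each arc onto its first half for inner agents and onto its second half for outer agents. Start and finish with zero angular velocity, and keep the radii of the free motion. This takes energy $O(m^{-2})$ and changes the terminal state by $O(1/m)$.

The resulting noise-free flow is injective almost everywhere at each time. It therefore has a bounded position density $\varrho_t$ and a bounded velocity field $v_t$. Let $Q$ be the law of (1) under the same open-loop inputs. Then $\varepsilon I_0(Q)=O(m^{-2})$. With independent copies $[\xi_p;\xi_z]$ and $[\xi_p';\xi_z']$ of $\xi(t)$,
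$$
\mathcal B(Q)=2\int_0^T\mathbb E\int\varrho_t(p-\xi_p)\varrho_t(p-\xi_p')\,\big\|v_t(p-\xi_p)+\xi_z-v_t(p-\xi_p')-\xi_z'\big\|\,dp\,dt .
$$
This tends to zero as $\varepsilon\to0$, by continuity of translations in $L^1$. For large $m$ and small $\varepsilon$, the law $Q$ is feasible. Hence the optimal value tends to zero as $\varepsilon\to0$.

Suppose that rotation invariant minimizers $Q$ exist along a sequence $\varepsilon\to0$. Then $\varepsilon I_0(Q)\to0$ and $\mathcal B(Q)\to0$. The event $E=\{\|\xi\|_\infty>1/4\}$ has $R(E)\le Ce^{-c/\varepsilon}$, so
$$
Q(E)\le\frac{I_0(Q)+\log2}{\log(1/R(E))}\to0 .
$$
For small $\varepsilon$ and large $M$, the invariant measure $\widetilde Q=\min\{dQ/dR,M\}\mathbf 1_{E^c}R$ thus gives mass at least $1/3$ to each ring.

Along its paths, the radius $s=\|p\|$ stays in $[3/4,13]$. For an inner and an outer path, $s-s'$ is at most $-1/2$ at time $1/2$ and at least $1/2$ at time $5$. Therefore, for $0<a<1/2$,
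$$
\frac1{2a}\int_{1/2}^5|\dot s-\dot s'|\,\mathbf 1\{|s-s'|<a\}\,dt\ge1 .
$$
The density $g_t(s,w)$ of $(s,\dot s)$ under $\widetilde Q$ is bounded and has bounded support for $t\ge1/2$. Integrating with respect to $\widetilde Q\otimes\widetilde Q$ and letting $a\to0$ gives
$$
\int_{1/2}^5\!\int|w-w'|\,g_t(s,w)g_t(s,w')\,dw\,dw'\,ds\,dt\ge\frac29 .
$$
By rotation invariance, the density of $(p,\dot s)$ is $g_t(\|p\|,w)/(2\pi\|p\|)$. Hence $\mathcal B(Q)\ge\mathcal B(\widetilde Q)\ge\frac{2}{9\cdot13\pi}$, a contradiction.

Finally, the rotations of a non-invariant minimizer form an infinite family of minimizers. ∎

## VI. Conclusions

We determined the many-agent limit of collision-free minimum-energy transport for identical noisy underactuated linear systems, under controllability and a condition at the initial time. Entropic OT gives the correct value exactly when $Nr^{d-1}\to0$. At the critical scaling, the hard constraint becomes the collision functional (6), weighted by the noise level. The optimal plans remain entropic OT plans, but they need not be unique.

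The optimal controller used here is centralized. We have not constructed a local receding-horizon controller with the same limiting cost, nor proved convergence of an iteration that alternates Sinkhorn scaling with updates of $\kappa^*$. Theorem 1 gives the exact benchmark for both.

## Appendix I: Proof of Lemma 2

Constants may depend on $\delta$ and $M$. For $t\ge\delta$, the densities $f_t$ of measures in $\mathcal F_M$ are uniformly bounded and supported in a fixed ball. In particular, $\mathcal B_\delta$ is bounded on this class.

*Step 1: Smoothing by the noise.* Let $Q=FR^m\in\mathcal F_M$. Under $R^m$, let $F_t$ be the conditional expectation of $F$ given the path up to time $t$. For $0<s<\delta$, let $f^s_t$ be the density of $\gamma(t)$ under $F_{t-s}R^m$.

By the Markov property, $f_t^s$ is a mixture of Gaussian densities with the nonsingular covariance $\frac\varepsilon2G_s$. Thus $\|f^s_t(\cdot+h)-f^s_t\|_1\le C_s\|h\|$. Also, $\|f_t-f_t^s\|_1\le\mathbb E|F_t-F_{t-s}|$, and
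$$
\int_\delta^T\mathbb E(F_t-F_{t-s})^2dt=\int_\delta^T(\mathbb EF_t^2-\mathbb EF_{t-s}^2)\,dt\le M^2s .
$$
Consequently,
$$
\int_\delta^T\|f_t(\cdot+h)-f_t\|_1dt\le2M\sqrt{Ts}+C_s\|h\| .
$$
The supremum $e(a)$ of the left side over $Q\in\mathcal F_M$ and $\|h\|\le a$ therefore tends to zero with $a$.

Let $g(y,v)\ge0$ satisfy $\int g(y,v)\,dy=\omega\|v\|$ and $g(y,v)\le Ca^{-d}\mathbf 1\{\|y\|\le Ca\}$ for bounded $v$. Substitute $p=p'+y$ and replace $f_t(p'+y,z)$ by $f_t(p',z)$. This gives
$$
\Big|\int_\delta^T\!\!\iint g\big(p-p',A_{12}(z-z')\big)f_t(x)f'_t(x')\,dx\,dx'\,dt-\mathcal B_\delta(Q,Q')\Big|\le C\,e(Ca). \tag{14}
$$
Taking $a=\rho$ proves the assertion about $K_{\delta,\rho}$.

*Step 2: Counting entrances.* For two paths, put $\Delta=p-p'$ and $v=A_{12}(z-z')$. The set
$$
S(v)=\Big\{y:\ \|y\|\ge1,\ \min_{0\le u\le1}\|y+uv\|<1\Big\}
$$
has volume $\omega\|v\|$. Define
$$
Y=\frac1r\int_\delta^T\mathbf 1\{\Delta(t)/r\in S(v(t))\}\,dt .
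$$
By (14) with $a=r$, we have $r^{1-d}\langle Y,Q\otimes Q'\rangle\to\mathcal B_\delta(Q,Q')$ uniformly. Let $\mathcal G$ be the event that both paths are bounded by $M$. It remains to show that, under $R^m\otimes R^{m'}$ and uniformly in $m,m'$,
$$
\mathbb E\big[\mathbf 1_{\mathcal G}|W_{\delta,r}-Y|\big]=o(r^{d-1}). \tag{15}
$$

For an offset $\tau\in[0,r)$, consider the times $t_l=\delta+\tau+lr\le T-r$, $l\geq 0$. Define two events:

- $E_l$: $\|\Delta(t_l)\|\ge r$, and $\|\Delta(t)\|<r$ for some $t\in[t_l,t_l+r]$;
- $E'_l$: $\Delta(t_l)/r\in S(v(t_l))$.

On $\mathcal G$, the speed $\|\dot\Delta\|$ is bounded. Hence $W_{\delta,r}=\min\{1,\sum_l\mathbf 1_{E_l}\}$ unless $\|\Delta(\delta)\|\le Cr$ or $\|\Delta(T)\|\le Cr$, which has probability $O(r^d)$. The average of $\sum_l\mathbf 1_{E'_l}$ over $\tau$ is $Y$ without the contribution of $[T-r,T]$, whose expectation on $\mathcal G$ is also $O(r^d)$. It therefore suffices to bound the sum over $l$ of the probabilities of
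$$
\mathcal G\cap\Big((E_l\,\triangle\,E'_l)\ \cup\ \big(E_l\cap\textstyle\bigcup_{j\ge1}E_{l+j}\big)\Big). \tag{16}
$$

Fix $l$, and write $y=\Delta(t_l)/r$ and $v=v(t_l)$. On (16), the two states at time $t_l$ and the vector $y$ are bounded. On this range, the joint density of $(y,p',z,z')$ is at most $Cr^d$. Thus a condition that confines $y$, given $z,z'$, to a set of volume $a$ has probability at most $Car^d$.

Fix $\theta\in(0,1/2)$. Choose $s>0$ such that, given any bounded states at time $t_l$, the velocity $\dot\Delta$ changes by at most $\theta^3$ during the next $s$ time units with probability at least $1-\theta$. The contrary event contributes at most $C\theta r^d$. Since $\dot\Delta(t_l)=v+O(r)$, we may assume for small $r$ that
$$
\|\Delta(t_l+ur)/r-y-uv\|\le2\theta^3u\qquad(0\le ur\le\min\{s,T-t_l\}).
$$
Four cases cover the rest of (16).

1. The event $E_l\triangle E'_l$ occurs. Then $\big|\min_{0\le u\le1}\|y+uv\|-1\big|\le2\theta^3$, which confines $y$ to volume $C\theta^3$.

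2. The event $E'_l$ occurs and $\|v\|\le\theta$. This confines $y$ to volume $\omega\theta$.

3. We have $\|v\|>\theta$, and $E_l\cap E_{l+j}$ occurs with $(j+1)r\le s$. Then $j\theta\le C+2\theta^3j$, so $j\le C/\theta$. The convex function $u\mapsto\|y+uv\|$ is at most $1+C\theta^2$ somewhere in $[0,1]$ and somewhere in $[j,j+1]$. It is at least $1-C\theta^2$ at $u=j$. Hence $\big|\|y+jv\|-1\big|\le C\theta^2$. The union over $j$ has volume at most $C\theta$.

4. The event $E_l\cap E_{l+j}$ occurs with $(j+1)r>s$. Given the states at time $t_l$, the event $\|\Delta(t_{l+j})\|\le Cr$ has probability at most $C_sr^d$. There are at most $T/r$ values of $j$, so this case contributes $C_sr^{2d-1}$.

Summing over $l$ bounds the left side of (15) by $C\theta r^{d-1}+C_sr^{2d-2}+Cr^d$, with $C$ independent of $\theta$. Since $d\ge2$ and $\theta$ is arbitrary, (15) follows. ∎

## Appendix II: Proofs of Lemmas 3 and 4

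*Proof of Lemma 3.* Since $\mathcal B_0=\sup_{\delta>0}\mathcal B_\delta$, we may take $\delta>0$. By Lemma 2, $\mathcal B_\delta$ is a uniform limit of weakly continuous functions on $\mathcal F_M$, and is therefore weakly continuous there.

Pass to a subsequence that realizes the lower limit and along which, for every integer $M$, the function
$$
\min\{dQ_l/dR,M\}\,\mathbf 1\{\|\gamma\|_\infty\le M\}
$$
converges weakly in $L^2(R)$ to some $H_M$. Then $\liminf_l\mathcal B_\delta(Q_l)\ge\mathcal B_\delta(H_MR)$. The measures $H_MR$ increase and are dominated by $Q$. By uniform integrability, their masses tend to $Q(\Omega)$. Monotone convergence completes the proof. ∎

*Proof of Lemma 4.* The marginal densities of $R$ satisfy
$$
\int(1+\|z\|)f^R_t(p,z)\,dz\le C\qquad(t_*<t\le T).
$$
For $t$ bounded away from zero, this is a Gaussian estimate. For $t\le t_1$ in case (b), the law of $\Pi e^{At}\gamma(0)$ is a limit of empirical measures of $c_1N^{-1/d}$-separated points, so its density is bounded. Conditioning on $\xi$ then bounds the integral by $C\,\mathbb E(1+\|\xi(t)\|)$.

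Consequently $\mathcal B(Q,R)\le C(1+\mathbb E_Q\|\gamma\|_\infty)$. This is finite because
$$
\mathbb E_Q\|\gamma\|_\infty\le I_0(Q)+\log\mathbb E_Re^{\|\gamma\|_\infty}.
$$

Next, $R(\mathcal N_M)\nearrow1$. This is clear in case (a). In case (b), integration by parts gives
$$
\Pi\xi(t)=\sqrt{\varepsilon/2}\int_0^t\Pi Ae^{A(t-s)}B\,w(s)\,ds .
$$
The matrix in the integrand is $O((t-s)^{k-2})$, and $\|w(s)\|=O(s^{1/2-1/(2d)})$ almost surely. Hence $\|\Pi\xi(t)\|=O(t^b)$ almost surely.

Fix $M_0$ with $R(\mathcal N_{M_0})>0$, and let $F=dQ/dR$. For $M\ge M_0$, define
$$
F_M=\min\{F,M\}\mathbf 1_{\mathcal N_M},\qquad
\Lambda_M=\int\big(1-\langle F_M,R_x\rangle\big)\,R_x(\cdot\mid\mathcal N_{M_0})\,\mu(dx),
$$
and $Q_M=F_MR+\Lambda_M$. Since $\langle F,R_x\rangle=1$ for $\mu$-almost every $x$, we have $CR\ge\Lambda_M\searrow0$ and $Q_M[0]=\mu$.

The density of $Q_M$ is bounded, is at most $F+C$, and converges almost everywhere to $F$. This gives convergence in total variation and in entropy. Finally, $Q_M\le Q+\Lambda_M$. By the first part of the proof and dominated convergence, $\mathcal B(\Lambda_M,Q')\to0$ whenever $I_0(Q')<\infty$, in particular for $Q'=Q$ and $Q'=R$. The assertions about $\mathcal B$ follow by bilinearity. ∎

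## Appendix III: Proofs of Theorem 1 and the Corollaries

*Proof of Theorem 1.* Choose a bounded, compactly supported probability density $g$ at distance less than $\eta$ from $\nu$. Define $dQ^\flat/dR$ as $g(\gamma(T))$ divided by the transition density from $\gamma(0)$ to $\gamma(T)$. Then $Q^\flat\le CR$, $Q^\flat[0]=\mu$, and $Q^\flat[T]$ has density $g$. Thus $Q^\flat$ is strictly feasible in (7), and $I_\alpha(Q^\flat)<\infty$ by Lemma 4. Compactness of the sublevel sets gives a minimizer $Q^*$.

The left side of (3) is the distance between $L_N[T]$ and the empirical target distribution, and the latter converges to $\nu$. By (4) and Theorem 2, for every $\eta'>\eta$,
$$
\inf_{\mathrm{dist}(Q[T],\nu)\le\eta'}\varepsilon I_\alpha(Q)\le\liminf_NJ_N\le\limsup_NJ_N\le\inf_{\mathrm{dist}(Q[T],\nu)<\eta}\varepsilon I_\alpha(Q).
$$
As $\eta'\searrow\eta$, the left side tends to $V(\alpha)$ by compactness.

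For $0<s<1$, the law $(1-s)Q^*+sQ^\flat$ is strictly feasible. Its cost is at most $V(\alpha)+O(s)$, because $I_0$ is convex and $\mathcal B(Q^*,Q^\flat)<\infty$. Hence the right side also equals $V(\alpha)$.

On the feasible laws outside an open neighborhood of the minimizers, the infimum of $\varepsilon I_\alpha$ exceeds $V(\alpha)$. By compactness, this remains true when $\eta$ is slightly enlarged. Applying Theorem 2 to the numerator of $\mathbb P(\cdot\mid\mathcal S_N\cap\mathcal T_N)$ proves the concentration statement. ∎

*Proof of Corollary 1.* Controllability implies $A_{12}\neq0$. Hence $\mathcal B(Q)>0$ for every probability measure $Q\ll R$. Let $Q_\alpha$ minimize (7). For $\alpha>0$,
$$
\frac{\varepsilon\alpha}2\mathcal B(Q_\alpha)\le V(\alpha)-V(0)\le\frac{\varepsilon\alpha}2\mathcal B(Q^\circ). \tag{17}
$$
In particular, $V(\alpha)>V(0)$.

If $V(\alpha)$ were bounded as $\alpha\to\infty$, then $Q_\alpha$ would have a limit point of finite entropy. By Lemma 3, this limit would have $\mathcal B=0$, which is impossible. Thus $V(\alpha)\to\infty$. Statements (i) and (ii) now follow from Theorem 1 along subsequences and from the monotonicity of $J_N$ in $r$.

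The minimizer $Q^\circ$ is unique by strict convexity of $I_0$. If $\mathcal B(Q^\circ)<\infty$, then (17) gives $I_0(Q_\alpha)\to I_0(Q^\circ)$ as $\alpha\searrow0$, and hence $Q_\alpha\to Q^\circ$. Lemma 3 and (17) yield (iii). ∎

*Proof of Corollary 2.* Let $Q$ be feasible, with $Q[0]=\mu$ and a bounded density. Compare $Q^*$ with $(1-s)Q^*+sQ$, use the convexity of $I_0$, and let $s\searrow0$. This gives
$$
I_0(Q^*)+\alpha\mathcal B(Q^*,Q^*)\le I_0(Q)+\alpha\mathcal B(Q,Q^*).
$$
Lemma 4 extends this inequality to all strictly feasible $Q$. Mixing with $Q^\flat$ extends it to all feasible $Q$.

Now $\alpha\mathcal B(Q,Q^*)=\mathbb E_Q\int_{t_*}^T\lambda_t(\gamma(t))\,dt$. Disintegrate $Q$ with respect to its endpoint law $\pi$. By the chain rule for entropy and the Gibbs variational principle, the minimum of the right side for a given $\pi$ is $\mathrm{KL}(\pi\|\pi_R)-\langle\log\kappa^*,\pi\rangle$. Every coupling of $\mu$ and $Q^*[T]$ is feasible, which proves the assertion. ∎

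## References

[1] K. Ito and K. Kashima, "Entropic model predictive optimal transport for underactuated linear systems," *IEEE Control Systems Letters*, vol. 7, 2023, arXiv:2308.07599.

[2] K. Ito and K. Kashima, "Entropic model predictive optimal transport over dynamical systems," *Automatica*, vol. 152, 110980, 2023.

[3] Y. Chen, T. T. Georgiou, and M. Pavon, "Optimal transport over a linear dynamical system," *IEEE Transactions on Automatic Control*, vol. 62, 2017.

[4] M. Turpin, N. Michael, and V. Kumar, "CAPT: Concurrent assignment and planning of trajectories for multiple robots," *International Journal of Robotics Research*, vol. 33, 2014.

[5] J. Kamm, A. Terpin, and R. D'Andrea, "Contact-based optimization for collision-free motion planning for a million robots," arXiv:2610.41548, 2026.

[6] G.-H. Liu, T. Chen, O. So, and E. A. Theodorou, "Deep generalized Schrödinger bridge," *Advances in Neural Information Processing Systems*, 2022.

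[7] J. Backhoff, G. Conforti, I. Gentil, and C. Léonard, "The mean field Schrödinger problem: Ergodic behavior, entropy estimates and functional inequalities," *Probability Theory and Related Fields*, vol. 178, 2020.

[8] A. Eldesoukey, M. Z. Haider, I. Napolitano, Y. Chen, and A. Halder, "Schrödinger bridges over kinetic swarming models," arXiv:2608.25281, 2026.

[9] E. H. Lieb, R. Seiringer, and J. Yngvason, "Bosons in a trap: A rigorous derivation of the Gross–Pitaevskii energy functional," *Physical Review A*, vol. 61, 2000.

[10] S. Adams, J.-B. Bru, and W. König, "Large deviations for trapped interacting Brownian particles and paths," *Annals of Probability*, vol. 34, 2006.

[11] L. Onsager, "The effects of shape on the interaction of colloidal particles," *Annals of the New York Academy of Sciences*, vol. 51, 1949.

[12] A. R. Khokhlov and A. N. Semenov, "Liquid-crystalline ordering in the solution of long persistent chains," *Physica A*, vol. 108, 1981.

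[13] S. Jansen, T. Kuna, and D. Tsagkarogiannis, "Virial inversion and density functionals," *Journal of Functional Analysis*, vol. 284, 2023.

[14] T. Bodineau, I. Gallagher, L. Saint-Raymond, and S. Simonella, "Statistical dynamics of a hard sphere gas: Fluctuating Boltzmann equation and large deviations," *Annals of Mathematics*, vol. 198, 2023.

[15] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[16] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *Journal of Statistical Physics*, vol. 118, 2005.

[17] J. Lehec, "Representation formula for the entropy and functional inequalities," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 49, 2013.

[18] D. A. Dawson and J. Gärtner, "Large deviations from the McKean–Vlasov limit for weakly interacting diffusions," *Stochastics*, vol. 20, 1987.

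[19] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
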